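# Linear Derivatives in Games with Controlled Volatility: Counterexamples and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Zhang recognize dynamic potential games by differentiating value functions along line segments of Markov policies. When the diffusion coefficient is controlled, they construct these derivatives for Hölder continuous policies. We show how far this can be extended. Consider $N\ge2$ players, each controlling the variance of her own scalar state within a sufficiently wide compact interval, with smooth costs that are affine in the actions. We prove that a value function is either independent of the policies or, up to an additive constant, equals any prescribed small continuous function along some segment of policies. These policies are smooth except at one point of space-time, and the state equation has a unique strong solution for each of them. Under a rank condition, every continuous static game with compact convex finite-dimensional action sets arises in this way, up to scaling and constants. Over policies with $\gamma$-Hölder seminorm at most $R$, the largest linear derivative of a nonconstant value function grows at least like $R^{\beta/\gamma}$, where $\beta=\beta(N)>0$, and at most like $R^{2/\gamma}$. In contrast, the value functions are analytic along segments if the policies are uniformly continuous or the variances are close to one.

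## 1 Introduction

In a potential game, a single function records how each player's cost changes when she alone changes her strategy [13]. The minimizers of this function are Nash equilibria. In a closed-loop dynamic game it is hard to tell whether such a function exists, because a policy affects the costs through the law of the state.

Guo and Zhang [4] reduce this question to calculus. They differentiate value functions along segments of policies, and show that a symmetric Jacobian, with mild boundedness and continuity, yields a potential. This *linear derivative* requires no topology on the policy class. For controlled diffusions, they construct it for twice differentiable policies and, under uniform ellipticity, for Hölder continuous policies [4, Theorems 4.4 and 4.5]. They single out differentiability in Markov policies as a difficult question, and note that measurable policies can be treated if the diffusion coefficient is uncontrolled [4, Remarks 4.2 and 4.4].

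This leaves the case of a controlled diffusion coefficient. One might hope that smooth data, uniform ellipticity and a well-posed state equation suffice, especially when the generator is affine along the segment. We show that they do not, and that they give nothing beyond continuity.

**Our work.** The negative results concern a driftless game with $N\ge2$ players. Each player chooses the variance of her own state in $[1/\Lambda,\Lambda]$, where $\Lambda$ exceeds a constant depending only on $N$. The costs are smooth and affine in the actions.

- Every nonconstant value function reproduces all small continuous functions, up to an additive constant, along segments of policies with one singular point. Under a rank condition, all players' value functions can be prescribed simultaneously (Theorem 3.1).
- On smooth policies, the asymmetry of the Jacobian between two players is unbounded, unless their value functions differ by a constant (Corollary 3.2).
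- Within the Hölder class of [4], the largest linear derivative of a nonconstant value function lies between two positive powers of the Hölder seminorm (Theorem 3.3). Hence no estimate of it can depend on the model coefficients alone.
- For general uniformly elliptic games with bounded coefficients that are regular in the actions, the derivatives exist if the state is scalar, if the diffusion matrix and policies are uniformly continuous in space, or if the diffusion matrix is nearly constant (Proposition 4.1). This follows from known Sobolev estimates. It shows that the dimension, the discontinuity and a lower bound on $\Lambda$ are all needed in Theorem 3.1.

Earlier results on dependence on policies or coefficients assume either an uncontrolled diffusion or regular coefficients. They include the continuity theorems of Pradhan and Yüksel [15], the sensitivity analysis of Reisinger and Zhang [16], and the closed-loop derivative estimates of Li and Zhang [11]. The closest negative results are those of Nadirashvili [14] and Safonov [17], who construct uniformly elliptic equations with measurable coefficients, in dimension at least three, whose solutions are not unique. In our examples every state equation is strongly well posed, and the irregularity lies in the dependence on an affine parameter. The loss of regularity in [5] concerns the initial condition of a degenerate equation. We are not aware of earlier versions of Theorems 3.1 and 3.3.

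**Our approach.** A policy that alternates rapidly between two actions, in time or in one state variable, acts like a single effective action. Nesting such layers gives a *laminate*. Laminates and their correctors are standard tools of homogenization [1, 2, 12]. The use of many scales to destabilize a nondivergence equation goes back to [14, 17].

Each layering is an average, but a laminate can amplify differences. For $N=2$, the map
$$(u,v)\mapsto \frac12\left(\frac{(3u,v)}{1+v}+\frac{(u,3v)}{1+u}\right)$$
is a limit of laminates, fixes $(1,1)$, and has the eigenvalue $5/4$ there. We show that laminates of affine functions can leave the constant policy in approximately any continuous direction. Iterating an amplifying laminate then enlarges these perturbations to a fixed size without worsening the ellipticity. This step uses the rescaled iterates of Koenigs [6]. Successive corrections in shrinking regions make the representation exact. For the quantitative bound, we choose the amplifiers by bisection, so that each stage needs only a fixed accuracy and a fixed separation of scales.

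**Notation.** Let $I_N=\{1,\dots,N\}$, $\mathbf 1=(1,\dots,1)$ and $\mathbb R^N_+=(0,\infty)^N$, and let $(e_j)$ be the standard basis. We write $\|\cdot\|_0$ for the supremum norm, and
$$[\phi]_\gamma=\sup\frac{|\phi(t,x)-\phi(t',x')|}{(|t-t'|^{1/2}+|x-x'|)^\gamma},\qquad \mathcal L^a=\partial_t+\frac12\sum_{j=1}^N a_j\partial_{x_jx_j}.$$
The constant $C$ may change from line to line. The main proofs are in Section 5, and three technical lemmas are proved in Appendix A.

## 2 Volatility Game and Its Linear Derivatives

Fix $N\ge2$, $T>0$, $x_0\in\mathbb R^N$ and $A=[1/\Lambda,\Lambda]$ with $\Lambda>1$. A policy of player $i$ is a Borel function $\phi_i:[0,T]\times\mathbb R^N\to A$. Given a profile $\phi=(\phi_i)_{i\in I_N}$, the state and the value functions are
$$dX^i_t=\sqrt{\phi_i(t,X_t)}\,dW^i_t,\quad i\in I_N;\qquad X_0=x_0, \tag{2.1}$$
$$V_i(\phi)=\mathbb E\left[\int_0^T f_i(t,X_t,\phi(t,X_t))\,dt+g_i(X_T)\right],$$
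where $W$ is an $N$-dimensional Brownian motion. We often omit the argument $(t,X_t)$ inside expectations.

**H.1.** *For all $i\in I_N$, $f_i(t,x,a)=f_{i0}(t,x)+\sum_{j=1}^Nf_{ij}(t,x)a_j$. The functions $f_{ij}$ and $g_i$ are smooth, and they and all their derivatives are bounded.*

This includes costs that depend only on the state. After a modification outside a neighborhood of $A^N$, the coefficients satisfy both sets of regularity assumptions in [4, Section 4].

We use two convex classes of policies.

- The class $\pi^\infty$ consists of the smooth policies that equal $1$ outside a compact set.
- For $\mathfrak p=(t_*,x_*)\in(0,T)\times\mathbb R^N$, the class $\pi^{\mathfrak p}$ consists of the policies that are smooth away from $\mathfrak p$, equal $1$ outside a compact set, and equal $1$ for $t\ge t_*$.

For both classes, (2.1) has a unique strong solution. Indeed, for $\pi^{\mathfrak p}$ the coefficients are Lipschitz on $[0,s]\times\mathbb R^N$ for each $s<t_*$. The solution extends to $t_*$ by martingale convergence, and has Brownian increments afterwards.

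Following [4, Definition 4.1], a linear derivative of $V_i$ in player $k$'s policy is a family of linear maps $\frac{\delta V_i}{\delta\phi_k}(\phi;\cdot)$ such that
$$\frac{\delta V_i}{\delta\phi_k}(\phi;\phi_k'-\phi_k)=\lim_{\varepsilon\downarrow0}\frac{V_i(\phi_k+\varepsilon(\phi_k'-\phi_k),\phi_{-k})-V_i(\phi)}{\varepsilon}$$
for all admissible $\phi$ and $\phi'_k$. Second-order derivatives are defined by iteration. If a linear derivative exists, then $V_i$ is differentiable along every segment of player $k$'s policies [4, Lemma 4.1].

Let $U_i$ be the bounded solution of $\mathcal L^{\mathbf 1}U_i+f_i(\cdot,\mathbf 1)=0$ with $U_i(T,\cdot)=g_i$. Define the $N\times N$ matrix function $q$, with rows $q_i$, by
$$q_{ij}=f_{ij}+\tfrac12\partial_{x_jx_j}U_i .$$
It is smooth, with bounded derivatives of all orders. Itô's formula for $U_i$ gives
$$V_i(\phi)-V_i(\mathbf 1)=\mathbb E\int_0^T q_i\,(\phi-\mathbf 1)\,dt. \tag{2.2}$$
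Thus $V_i$ is independent of the policies if $q_i\equiv0$. Otherwise $q_i(\mathfrak p)\ne0$ for some $\mathfrak p\in(0,T)\times\mathbb R^N$.

## 3 Limits of Linear Differentiability

Throughout this section, $\Lambda_N$ is a constant depending only on $N$. It is fixed in Section 5.1.

### 3.1 Policies with One Singular Point

**Theorem 3.1.** *Assume (H.1) and $\Lambda\ge\Lambda_N$. Let $\mathfrak p\in(0,T)\times\mathbb R^N$ and $\emptyset\ne J\subset I_N$ be such that the rows $q_i(\mathfrak p)$, $i\in J$, are linearly independent. Then there is $c>0$ with the following property.*

*Let $Z_1,\dots,Z_N$ be nonempty compact convex subsets of Euclidean spaces, let $Z=\prod_jZ_j$, and let $h_i:Z\to[-c,c]$, $i\in J$, be continuous. Then there are affine maps $Z_j\ni z_j\mapsto\phi_j^{z_j}\in\pi^{\mathfrak p}$ such that*
$$V_i(\phi_1^{z_1},\dots,\phi_N^{z_N})=V_i(\mathbf 1)+h_i(z)\qquad\forall z\in Z,\ i\in J. \tag{3.1}$$
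*For each $\eta>0$, there are also affine maps into $\pi^\infty$ for which (3.1) holds with error at most $\eta$.*

*Remark 3.1.* The continuity of $h_i$ is necessary. For an affine family in $\pi^{\mathfrak p}$, the contribution of $[0,s]$ to (2.2) is continuous in $z$ when $s<t_*$, by the stability of Lipschitz SDEs. The remainder is $O(t_*-s)$ uniformly in $z$. Theorem 3.1 therefore identifies exactly which functions of small amplitude occur.

**Example 3.1.** Let $f_i(t,x,a)=a_i$ and $g_i=0$, so that $V_i$ is the variance of $X^i_T$. Each player's dynamics and cost involve only her own action. With distributed policies, this is a Markov potential game by [4, Theorem 3.1]. Here $q$ is the identity matrix, so Theorem 3.1 applies with $J=I_N$. Once the players observe each other's states, this one game contains every continuous static game on $Z$, up to a positive factor and additive constants.

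**Corollary 3.2.** *Assume (H.1) and $\Lambda\ge\Lambda_N$, and let $i,k\in I_N$.*

1. *If $q_i(\mathfrak p)\neq0$, then $V_i$ is nowhere differentiable along some segment in $(\pi^{\mathfrak p})^N$ on which only player $k$'s policy varies. In particular, $V_i$ has no linear derivative in $\phi_k$ on this class.*
2. *If $q_i\not\equiv q_k$, then*
$$\sup_{\phi\in(\pi^\infty)^N,\ \phi_i',\phi_k''\in\pi^\infty}\left|\frac{\delta^2V_i}{\delta\phi_i\delta\phi_k}(\phi;\phi_i',\phi_k'')-\frac{\delta^2V_k}{\delta\phi_k\delta\phi_i}(\phi;\phi_k'',\phi_i')\right|=\infty .$$

*Remark 3.2.* Guo, Li and Zhang [3, Theorem 2.4] bound the parameter of an $\alpha$-potential game by a supremum of these asymmetries. On $\pi^\infty$, that bound is infinite unless all value functions differ by constants, although the value functions are bounded. Their estimates for open-loop controls are not affected.

### 3.2 Hölder Continuous Policies

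The next theorem stays within the assumptions of [4], where the linear derivatives exist.

**Theorem 3.3.** *Assume (H.1), $\Lambda\ge\Lambda_N$ and $q_i\not\equiv0$. There is $\beta>0$, depending only on $N$, with the following property. For each $\gamma\in(0,1]$, there are $c,C>0$ such that for all $R\ge C$:*

1. *For each $k\in I_N$, there are $\phi^+,\phi^-\in(\pi^\infty)^N$ that differ only in player $k$'s policy and satisfy*
$$[\phi^\pm]_\gamma\le R,\qquad \|\phi^+-\phi^-\|_0\le CR^{-\beta/\gamma},\qquad |V_i(\phi^+)-V_i(\phi^-)|\ge c .$$
2. *All profiles $\phi,\psi$ with $[\phi]_\gamma,[\psi]_\gamma\le R$ satisfy*
$$|V_i(\phi)-V_i(\psi)|\le CR^{2/\gamma}\|\phi-\psi\|_0 .$$

By the mean value theorem, it follows that
$$\frac cC R^{\beta/\gamma}\le\sup\frac{\big|\frac{\delta V_i}{\delta\phi_k}(\phi;\phi_k'-\phi_k)\big|}{\|\phi_k'-\phi_k\|_0}\le CR^{2/\gamma},$$
where the supremum is over distinct profiles $\phi$ and $(\phi_k',\phi_{-k})$ of seminorm at most $R$.

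*Remark 3.3.* Item 1 shows that $V_i$ is not uniformly continuous in the supremum norm on smooth policies. This holds also when all players have the same cost, in which case $V_i$ is the potential. We do not determine the optimal exponent or the least admissible $\Lambda_N$. Both constructions use time-dependent policies.

## 4 Linear Differentiability beyond Hölder Policies

Consider now a general game on $\mathbb R^n$, with dynamics
$$dX_t=B(t,X_t,\phi(t,X_t))\,dt+\Sigma(t,X_t,\phi(t,X_t))\,dW_t$$
and costs $f_i,g_i$. Each policy class is a convex set of bounded Borel functions with values in a convex Euclidean action set. Put $\Gamma=\Sigma\Sigma^\top$.

**H.2.** *The functions $B,\Gamma,f_i$ are bounded and Borel. Their first two derivatives in $a$ exist, are bounded, and are uniformly continuous in $a$, uniformly in $(t,x)$. Moreover, $g_i\in C_b^2$, and $\Gamma\ge\kappa I$ for some $\kappa>0$.*

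**Proposition 4.1.** *Assume (H.2) and one of the following conditions:*

- *(a) $n=1$;*
- *(b) $\Gamma$ and each policy are uniformly continuous in $x$, uniformly in their other variables;*
- *(c) the oscillation of $\Gamma$ over all $(t,x)$ and all admissible actions is at most a constant $\varepsilon_0>0$, which depends only on $n$, $\kappa$ and the bounds on $B$ and $\Gamma$.*

*Then the state equation is weakly well posed. The value functions have first- and second-order linear derivatives, which satisfy the boundedness and continuity conditions of [4, Theorem 4.3]. If $B,\Gamma,f_i$ are affine in the admissible actions, then the value functions are real analytic along every finite-dimensional affine family of admissible profiles.*

*Remark 4.1.* In these three cases, a symmetric Jacobian still implies that the game is a potential game. For the volatility game, (b) applies to continuous policies that equal $1$ outside a compact set. Thus one point of discontinuity separates analytic dependence from arbitrary continuous dependence. Case (c) applies when $\Lambda$ is close to $1$.

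## 5 Proofs of Main Results

In Sections 5.1–5.3 and Appendix A we put $p=2N+2$. We use Krylov's estimate [7, Chapter 2]: for every solution of (2.1) and every Borel function $v$,
$$\mathbb E\int_0^T|v(t,X_t)|\,dt\le C(N,\Lambda,T)\,\|v\|_{L^{N+1}((0,T)\times\mathbb R^N)}. \tag{5.1}$$

### 5.1 Laminates and Their Effective Values

For $a,b\in\mathbb R^N_+$, $j\in\{0,\dots,N\}$ and $\theta\in(0,1)$, set $a_0=b_0=1$ and define
$$a\oplus_{j,\theta}b=\frac{\theta a/a_j+(1-\theta)b/b_j}{\theta/a_j+(1-\theta)/b_j}. \tag{5.2}$$
This point lies on the segment from $a$ to $b$. For $j=0$ it is $\theta a+(1-\theta)b$.

A *laminate* over a set $Z$ is a finite binary tree. Each leaf carries a map $Z\to\mathbb R^N_+$, and each internal node carries a pair $(j,\theta)$. Its *value* is the map $Z\to\mathbb R^N_+$ obtained by applying (5.2) pointwise at each node.

The first lemma realizes a laminate as a coefficient in space-time. A family $(Q^z)_{z\in Z}$ of smooth functions is called *regular* if the functions and each of their derivatives are bounded uniformly in $z$.

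**Lemma 5.1.** *Let $r$ be the value of a laminate whose leaves $\ell^1,\dots,\ell^m$ take values in a compact subset of $\mathbb R^N_+$. Let $D\subset\mathbb R^{1+N}$ be bounded and open, let $(Q^z)$ be a regular family of $\mathbb R^{d\times N}$-valued functions on $D$, and let $\eta>0$.*

*Then there are disjoint open sets $D^1,\dots,D^m\subset D$, independent of $z$ and covering $D$ up to a null set, and a regular family $\chi^z\in C_c^\infty(D;\mathbb R^d)$, such that $\psi^z=\sum_l1_{D^l}\ell^l(z)$ satisfies*
$$\sup_{z\in Z}\big\|\mathcal L^{\psi^z}\chi^z+Q^z(\psi^z-r(z))\big\|_{L^p(D)}\le\eta .$$

*Proof.* We use induction on the tree and suppress $z$. For a single leaf, take $D^1=D$ and $\chi=0$.

Otherwise write $r=r'\oplus_{j,\theta}r''$. Let $\alpha$ be the $1$-periodic function equal to $r'$ on $(0,\theta)$ and $r''$ on $(\theta,1)$, and put $\alpha_0=1$. Let $\lambda$ be the $1$-periodic function equal to $1-\theta$ and $-\theta$ on these intervals. By (5.2), the two-valued function $(\alpha-r)/\alpha_j$ has mean zero. Hence
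$$\alpha-r=\alpha_j\lambda v,\qquad v=\frac{r'-r}{(1-\theta)r'_j},$$
and $v$ is bounded uniformly in $z$.

Take $\omega\in C_c^\infty(D;[0,1])$ and a smooth periodic function $\tilde\lambda$ of mean zero. If $j=0$, choose a periodic $\Theta$ with $\Theta'=\tilde\lambda$, and put
$$\xi=t,\qquad\chi_0=-n^{-1}\Theta(n\xi)\,\omega Qv .$$
If $j\ge1$, choose a periodic $\Theta$ with $\Theta''=2\tilde\lambda$, and put
$$\xi=x_j,\qquad\chi_0=-n^{-2}\Theta(n\xi)\,\omega Qv .$$
In both cases, the coefficient $b=\alpha(n\xi)$ satisfies
$$\mathcal L^b\chi_0+Q(b-r)=b_j\big(\lambda(n\xi)-\omega\tilde\lambda(n\xi)\big)Qv+O(1/n)\quad\text{a.e. on }D, \tag{5.3}$$
uniformly in $z$, for fixed $\omega$ and $\tilde\lambda$. The first term on the right has $L^p(D)$ norm at most
$$C\|1-\omega\|_{L^p(D)}+C\|\lambda-\tilde\lambda\|_{L^p(0,1)},$$
where $C$ is independent of $z$, $\omega$, $\tilde\lambda$ and $n\ge1$. Choose $\omega$ and $\tilde\lambda$, and then $n$, so that (5.3) has norm at most $\eta/3$.

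Let $D'$ and $D''$ be the parts of $D$ on which $n\xi$ modulo $1$ lies in $(0,\theta)$ and $(\theta,1)$, respectively. Apply the induction hypothesis to $(r',D')$ and $(r'',D'')$, with accuracy $\eta/3$ and the regular family
$$\tilde Q=Q+\tfrac12(\partial_{x_1x_1}\chi_0,\dots,\partial_{x_Nx_N}\chi_0).$$
This gives $\psi$ on both sets and correctors $\chi',\chi''$. Put $\chi=\chi_0+\chi'+\chi''$. On $D'$ we have
$$\mathcal L^\psi\chi+Q(\psi-r)=\big[\mathcal L^b\chi_0+Q(b-r)\big]+\big[\mathcal L^\psi\chi'+\tilde Q(\psi-r')\big],$$
and the analogous identity holds on $D''$. The triangle inequality completes the induction. ∎

A *circuit* is the value of a laminate over $Z=\mathbb R^N_+$ in which each leaf is the identity map or a constant. Circuits are smooth. They are closed under convex combinations, by taking $j=0$. They are also closed under composition, by substituting one tree for the identity leaves of another.

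Let $\mathcal S$ be the smallest set of functions $\mathbb R^N_+\to(0,\infty)$ that contains the coordinates and the positive constants, and is closed under sums and quotients. It is then closed under products.

**Lemma 5.2.** *Let $N\ge2$.*

1. *Every map whose components lie in $\mathcal S$ is a limit of circuits in $C^1_{\rm loc}(\mathbb R^N_+)$.*
2. *For every $M\in\mathbb R^{N\times N}$, there is a circuit $F$ with $F(\mathbf 1)=\mathbf 1$ and $DF(\mathbf 1)=M$.*

*Proof.* Let $\mathcal C$ be the set of maps $\mathbb R^N_+\to\mathbb R^N_+$ that are $C^1_{\rm loc}$ limits of circuits. It is closed under convex combinations, composition, and $C^1_{\rm loc}$ limits with values in $\mathbb R^N_+$.

For $j\ge1$, $s>0$ and $w\in\mathbb R^N_+$, take $\theta=1/(1+w_j)$. Then
$$a\oplus_{j,\theta}(w/s)=\frac{a+a_jw}{1+sa_j}.$$
Passing to limits, the right-hand side belongs to $\mathcal C$ for all $s\ge0$ and $w\in[0,\infty)^N$.

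With $s=0$ and $w$ a multiple of $e_j$, this map multiplies the $j$th coordinate by any factor at least $1$. Averaging the identity with a constant that tends to zero gives $a\mapsto\theta a$. Hence $\mathcal C$ contains all positive diagonal matrices, and is therefore closed under sums. It also contains the maps
$$\frac a{a_j}=\lim_{s\to\infty}\frac{sa}{1+sa_j},\qquad a_j\mathbf 1=\lim_{s\to\infty}\frac{a+sa_j\mathbf 1}{s}. \tag{5.4}$$

Let $\mathcal S'=\{f:f\mathbf 1\in\mathcal C\}$. This set contains the coordinates and the positive constants, and is closed under sums. By (5.4), it contains every component of every element of $\mathcal C$. Conversely, if $f_1,\dots,f_N\in\mathcal S'$, then
$$(f_1,\dots,f_N)=\lim_{\varepsilon\downarrow0}\sum_lf_l\,(e_l+\varepsilon\mathbf 1)\in\mathcal C .$$
For $f,g\in\mathcal S'$, applying $a\mapsto a/a_2$ to $(f,g,1,\dots,1)$ shows that $f/g\in\mathcal S'$. Thus $\mathcal S\subset\mathcal S'$, which proves Item 1.

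The set of pairs $(F(\mathbf 1),DF(\mathbf 1))$, with $F$ a circuit, is convex. Apply Item 1 to the monomial maps $F_l(a)=b_l\prod_ja_j^{M_{lj}}$, with $b\in\mathbb R^N_+$ and $M$ an integer matrix. The closure of the set then contains $(b,\operatorname{diag}(b)M)$, and hence, by convexity, the whole open set $\mathbb R^N_+\times\mathbb R^{N\times N}$. A finite-dimensional convex set contains the interior of its closure. This proves Item 2. ∎

**Choice of $\Lambda_N$.** Put $K=[1/2,3]^N$, $\eta_0=1/(10N)$ and $u(a)=\sum_la_l$. For $\nu\in\{N+0.3,\,N+0.7\}$, let $\sigma_\nu(u)=u^m/(u^m+\nu^m)$. We take the integer $m$ so large that
$$\sigma_\nu\le\eta_0/3\ \text{ on }(0,\nu-0.2],\qquad\sigma_\nu\ge1-\eta_0/3\ \text{ on }[\nu+0.2,\infty).$$
By Lemma 5.2, we can fix the following finitely many circuits:

- circuits that fix $\mathbf 1$ and have derivative $2I$ or $\pm e_le_j^\top$ there, for all $l,j\in I_N$;
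- for each $j\in I_N$ and both values of $\nu$, a circuit $F^{j,\nu}$ such that
$$|F^{j,\nu}(a)-\mathbf 1-\sigma_\nu(u(a))e_j|\le\eta_0/3\qquad\forall a\in K. \tag{5.5}$$

Choose $\Lambda_N\ge3$ so that all their constant leaves lie in $[1/\Lambda_N,\Lambda_N]^N$. It suffices to carry out the constructions below with $\Lambda=\Lambda_N$.

For $Z$ as in Theorem 3.1, let $\mathcal R$ be the set of values of laminates whose leaves have the form $(\ell_1(z_1),\dots,\ell_N(z_N))$, with each $\ell_j:Z_j\to A$ affine.

**Proposition 5.3.** *There is $\delta>0$, depending only on $N$, such that $\mathbf 1+y$ is a uniform limit of elements of $\mathcal R$ whenever $y\in C(Z;\mathbb R^N)$ and $\|y\|_0\le\delta$.*

*Proof.* The set $\mathcal R\subset C(Z;A^N)$ is convex and contains $\mathbf 1$. It is closed under (5.2) and under application of the circuits fixed above.

*Step 1: every continuous direction is tangent to $\mathcal R$.* Let $\mathcal T$ be the uniform closure of the convex cone $\{s(r-\mathbf 1):s>0,\ r\in\mathcal R\}$. For $r\in\mathcal R$ and $\varepsilon s\le1$, we have $\mathbf 1+\varepsilon s(r-\mathbf 1)\in\mathcal R$. Therefore, for each $w\in\mathcal T$, there are $r^\varepsilon\in\mathcal R$ with
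$$r^\varepsilon=\mathbf 1+\varepsilon w+o(\varepsilon)\quad\text{uniformly on }Z,\ \text{as }\varepsilon\downarrow0. \tag{5.6}$$
Applying the circuits with derivatives $\pm e_le_j^\top$ to (5.6) shows that $\pm w_je_l\in\mathcal T$. Hence $\mathcal T=\mathcal V^N$ for a closed linear subspace $\mathcal V\subset C(Z)$. This subspace contains $1$, because $\mathbf 1+e_1\in\mathcal R$.

Let $v\in\mathcal V$ and $j\in I_N$, and let $\ell:Z_j\to[1,2]$ be affine. Take $w=v\mathbf 1$ in (5.6) and choose $l\ne j$. The $l$th component of
$$\Big(r^\varepsilon\oplus_{j,1/2}\big(\mathbf 1+(\ell-1)e_j\big)\Big)-\mathbf 1$$
belongs to $\mathcal V$ and equals
$$\frac{(r_l^\varepsilon-1)\,\ell}{\ell+r_j^\varepsilon}=\varepsilon v\frac{\ell}{1+\ell}+o(\varepsilon).$$
Thus $\mathcal V$ is invariant under multiplication by the functions $\ell(z_j)/(1+\ell(z_j))$. These separate the points of $Z$, so $\mathcal V=C(Z)$ by the Stone–Weierstrass theorem.

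*Step 2: amplification.* Let $F$ be the fixed circuit with $DF(\mathbf 1)=2I$, and put $G(w)=F(\mathbf 1+w)-\mathbf 1$. Choose $C_1\ge1$ such that $\|\frac12DG(w)-I\|\le C_1|w|$ for $|w|\le1/2$. Let $\rho=1/(8C_1)$, and define $P_n(w)=G^{\circ n}(2^{-n}w)$ for $|w|\le\rho$. We claim that
$$\|DP_n(w)-I\|\le4C_1|w|\le\tfrac12 .$$
This is clear for $n=0$. If it holds for $n$, then $|P_n(w/2)|\le|w|$, since $P_n(0)=0$. The identity $P_{n+1}(w)=G(P_n(w/2))$ then gives
$$\|DP_{n+1}(w)-I\|\le(1+C_1|w|)(1+2C_1|w|)-1\le4C_1|w| ,$$
which proves the claim.

By the Arzelà–Ascoli theorem, a subsequence of $(P_n)$ converges uniformly to a map $P$. We have $P(0)=0$, and $P-\mathrm{id}$ is $\frac12$-Lipschitz. By the contraction principle, $P$ has a continuous right inverse from the closed ball of radius $\delta:=\rho/4$ into the closed ball of radius $\rho/2$.

Given $y$, we can therefore write $y=P\circ w$ with $w$ continuous and $\|w\|_0\le\rho/2$. By Step 1 and (5.6), there are $w_n\to w$ uniformly with $\mathbf 1+2^{-n}w_n\in\mathcal R$. For large $n$,
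$$\mathbf 1+P_n\circ w_n=F^{\circ n}(\mathbf 1+2^{-n}w_n)\in\mathcal R .$$
Along the subsequence, these maps converge uniformly to $\mathbf 1+y$. ∎

### 5.2 Proof of Theorem 3.1

For $0<\varrho\le1$ and $0<\tau\le\min(\varrho,t_*/4)$, define
$$\zeta_\varrho(x)=\Big(1-\frac{|x-x_*|^2}{\varrho^2}\Big)_+^3,\qquad D(\tau,\varrho)=\big\{(t,x):0<t-(t_*-2\tau)<\tau\zeta_\varrho(x)\big\}.$$
The next lemma says that the time spent in this region is almost independent of the policy used inside it.

**Lemma 5.4.** *There is $C_2>0$ such that the following holds for all such $\tau,\varrho$ and all $\phi\in(\pi^\infty)^N$ that equal $\mathbf 1$ for $t\le t_*/2$. With $\mu=\mathbb E\,\zeta_\varrho(X_{t_*-2\tau})$,*
$$\mu\ge e^{-C_2/\varrho^2},\qquad\left|\mathbb E\int_0^T1_{D(\tau,\varrho)}\,q\,dt-\tau\mu\,q(\mathfrak p)\right|\le C_2\Big(\varrho\tau\mu+\frac{\tau^{3/2}}\varrho\Big).$$

*Proof of Theorem 3.1.* Let $q_J$ be the matrix with rows $q_i$, $i\in J$, and let $M$ be a right inverse of $q_J(\mathfrak p)$. Write $h=(h_i)_{i\in J}$ and set
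$$\tau_n=2^{-n},\quad\varrho_n=n^{-1/4},\quad t_n=t_*-2\tau_n,\quad D_n=D(\tau_n,\varrho_n),\quad\epsilon_n=\frac{\delta}{\|M\|}\tau_ne^{-C_2\sqrt n}.$$
The set $D_n$ lies in the time interval $(t_n,t_{n+1})$, and these sets accumulate only at $\mathfrak p$.

Let $n_0$ be a large integer, chosen below, and put $\phi^z=\mathbf 1$ for $t\le t_{n_0}$. We construct $\phi^z$ successively on the intervals $[t_n,t_{n+1}]$. On each of them, $\phi^z-\mathbf 1$ will be smooth and compactly supported in $D_n$, and its $j$th component will be an affine function of $z_j$ alone. We maintain the bound
$$\|\Delta_n\|_0\le\epsilon_n,\qquad\text{where }\ \Delta_n(z)=h(z)-\mathbb E\int_0^{t_n}q_J(\phi^z-\mathbf 1)\,dt . \tag{5.7}$$
It holds for $n=n_0$ if $c=\epsilon_{n_0}/\sqrt N$.

Suppose that $\phi^z$ has been constructed up to time $t_n$. By the stability of Lipschitz SDEs, $\Delta_n$ and $\mu_n(z)=\mathbb E\,\zeta_{\varrho_n}(X_{t_n})$ are continuous in $z$. By Lemma 5.4 and (5.7), the continuous function
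$$y_n=\frac{M\Delta_n}{\tau_n\mu_n}$$
satisfies $\|y_n\|_0\le\delta$. For any $\eta>0$, Proposition 5.3 gives $r\in\mathcal R$ with $\|r-\mathbf 1-y_n\|_0\le\eta$.

Apply Lemma 5.1 to $r$, with $D=D_n$ and $Q^z=q_J$. Choose $\omega_l\in C_c^\infty(D^l;[0,1])$ and define
$$\phi^z=\mathbf 1+\sum_l\omega_l\,(\ell^l(z)-\mathbf 1)\qquad\text{on }[t_n,t_{n+1}]\times\mathbb R^N .$$
This profile takes values in $A^N$ and has the required form. The family $(\chi^z)$ is regular. Hence, if each set $D^l\setminus\{\omega_l=1\}$ has sufficiently small measure, then
$$\sup_z\big\|\mathcal L^{\phi^z}\chi^z+q_J(\phi^z-r(z))\big\|_{L^p(D_n)}\le2\eta .$$
Since $\chi^z$ has compact support in $D_n$, Itô's formula gives $\mathbb E\int_{t_n}^{t_{n+1}}\mathcal L^{\phi^z}\chi^z\,dt=0$. Using (5.1) and taking $\eta$ small, we obtain
$$\sup_z\left|\mathbb E\int_{t_n}^{t_{n+1}}q_J(\phi^z-\mathbf 1)\,dt-\Big(\mathbb E\int_{t_n}^{t_{n+1}}1_{D_n}q_J\,dt\Big)y_n(z)\right|\le\tau_n^{3/2}.$$

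We have $\tau_n\mu_nq_J(\mathfrak p)y_n=\Delta_n$, $\tau_n\mu_n|y_n|\le\|M\|\epsilon_n$ and $|y_n|\le\delta$. Lemma 5.4 therefore yields
$$\|\Delta_{n+1}\|_0\le C\big(\varrho_n\epsilon_n+\tau_n^{3/2}/\varrho_n\big),$$
where $C$ is independent of $n$, $n_0$, $Z$ and $h$. The right-hand side is $o(\epsilon_{n+1})$, because $\varrho_n\to0$, $\epsilon_n/\epsilon_{n+1}\to2$, and $2^{-n/2}n^{1/4}e^{C_2\sqrt{n+1}}\to0$. We fix $n_0$ so that it is at most $\epsilon_{n+1}$, and $\tau_n\le\min(\varrho_n,t_*/4)$, for all $n\ge n_0$. This closes the induction.

Finally, put $\phi^z=\mathbf 1$ for $t\ge t_*$. The sets $D_n$ form a locally finite family away from $\mathfrak p$, so $\phi^z\in(\pi^{\mathfrak p})^N$. Letting $n\to\infty$ in (5.7) and using (2.2) proves (3.1). If we instead put $\phi^z=\mathbf 1$ after time $t_n$, we obtain policies in $\pi^\infty$ with error at most $\epsilon_n$. ∎

### 5.3 Proof of Theorem 3.3

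A *medium* is a smooth $\mathbb Z^{1+N}$-periodic function $a:\mathbb R^{1+N}\to A^N$. For $S\in\mathbb N$, write $a^{[S]}(t,x)=a(S^2t,Sx)$. The constants in the next three lemmas do not depend on the derivatives of $a$, which is what allows us to iterate.

**Lemma 5.5.** *For each medium $a$, there are a vector $b\in A^N$, a smooth periodic $\mathbb R^N$-valued function $\chi$, and a probability measure $\mathfrak m$ on $\mathbb R^{1+N}/\mathbb Z^{1+N}$ such that*
$$\mathcal L^a\chi=b-a,\qquad\|\chi\|_0\le C,\qquad\int\mathcal L^aw\,d\mathfrak m=0,\qquad\int|v|\,d\mathfrak m\le C\|v\|_{L^p((0,1)^{1+N})}$$
*for all smooth periodic $w$ and all Borel periodic $v$. Here $C=C(N,\Lambda)$.*

In particular $b=\int a\,d\mathfrak m$, so $b$ is unique. We call it the *effective value* of $a$.

**Lemma 5.6.** *Let $a$ be a medium with effective value $b$. Let $\vartheta\in C_c^\infty(\mathbb R^{1+N};[0,1])$, and let $Q$ be a matrix function that is smooth near $\operatorname{supp}\vartheta$. Suppose that a finite measure $\mathfrak m$ satisfies $\int\mathcal L^{a^{[S]}}w\,d\mathfrak m=0$ for all smooth $w$ supported in $\operatorname{supp}\vartheta$. Then*
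$$\left|\int\vartheta^2Q\,(a^{[S]}-b)\,d\mathfrak m\right|\le\frac CS\,\mathfrak m(\mathbb R^{1+N}),$$
*where $C$ depends only on $N$, $\Lambda$, and the $C^2$ norms of $\vartheta$ and $Q$ on $\operatorname{supp}\vartheta$.*

**Lemma 5.7.** *Let $F$ be a circuit with constant leaves in $A^N$, and let $\eta>0$. There are $S\in\mathbb N$ and smooth periodic functions $\omega$ and $a^\circ$, with values in $[0,1]$ and $\mathbb R^N$, with the following property. If $a$ is any medium with effective value $b$, then*
$$a'=a^\circ+\omega\,a^{[S]} \tag{5.8}$$
*is a medium whose effective value $b'$ satisfies $|b'-F(b)|\le\eta$.*

*Proof.* Apply Lemma 5.1 to $F$, with $Z=A^N$, $D=(0,1)^{1+N}$, $Q^z=I$ and an accuracy $\eta'$. This gives sets $D^l$ and families $\psi^b,\chi^b$, which we extend periodically. Put
$$Q^b=I+\tfrac12(\partial_{x_1x_1}\chi^b,\dots,\partial_{x_Nx_N}\chi^b).$$

Let $\vartheta$ be a smooth cutoff, compactly supported in the union of the sets $D^l$ that belong to identity leaves. Choose $\omega_l\in C_c^\infty(D^l;[0,1])$ equal to $1$ on $D^l\cap\operatorname{supp}\vartheta$, and extend all cutoffs periodically. Define
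$$a'=\mathbf 1+\sum_l\omega_l\,\big(\ell^l(a^{[S]})-\mathbf 1\big).$$
This is a medium of the form (5.8). On $\operatorname{supp}\vartheta$, we have $a'=a^{[S]}$ and $\psi^b=b$.

Let $\mathfrak m$ be the measure of Lemma 5.5 for $a'$. It does not charge Lebesgue null sets, and
$$\begin{aligned}b'-F(b)&=\int\big(\mathcal L^{a'}\chi^b+a'-F(b)\big)\,d\mathfrak m\\&=\int\big(\mathcal L^{\psi^b}\chi^b+\psi^b-F(b)\big)\,d\mathfrak m+\int(1-\vartheta^2)Q^b(a'-\psi^b)\,d\mathfrak m+\int\vartheta^2Q^b(a^{[S]}-b)\,d\mathfrak m .\end{aligned}$$

The first term has norm at most $C(N,\Lambda)\eta'$, and we fix $\eta'$ to make this at most $\eta/3$. The second integrand is then bounded uniformly in $a$, $S$ and the cutoffs. It vanishes where $\vartheta=1$, and where $\omega_l=1$ for a constant leaf. We fix the cutoffs so that the remaining set has small enough measure for the second term to be at most $\eta/3$.

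The third term is $O(1/S)$ uniformly in $a$. This follows from Lemma 5.6, applied to the restriction of $\mathfrak m$ to $D$, because $(Q^b)$ is regular. A sufficiently large $S$ completes the proof. ∎

*Proof of Theorem 3.3, Item 1.* Choose $\mathfrak p\in(0,T)\times\mathbb R^N$ with $q_i(\mathfrak p)\ne0$. Let $j$ maximize $|q_{ij}(\mathfrak p)|$, and denote this maximum by $q_*$.

*Step 1: bisection.* Fix the two transformations (5.8) given by Lemma 5.7 for the circuits $F^{j,\nu}$, with accuracy $\eta_0/3$. We construct media $a_n^z$, $z\in[0,1]$, with effective values $b_n(z)\in K$, and points $z_n^\pm\in[0,1]$ such that
$$z_n^+-z_n^-=2^{-n},\qquad u(b_n(z_n^-))\le N+0.1,\qquad u(b_n(z_n^+))\ge N+0.9 . \tag{5.9}$$
Start with the constant media $a_0^z=\mathbf 1+ze_k$, and with $z_0^-=0$ and $z_0^+=1$.

Given stage $n$, let $\bar z$ be the midpoint of $[z_n^-,z_n^+]$. If $u(b_n(\bar z))\ge N+0.5$, keep the left half of the interval and take $\nu=N+0.3$. Otherwise, keep the right half and take $\nu=N+0.7$. In both cases,
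$$u(b_n(z_{n+1}^-))\le\nu-0.2,\qquad u(b_n(z_{n+1}^+))\ge\nu+0.2 .$$
For all $z$, let $a_{n+1}^z$ be the image of $a_n^z$ under the transformation for $F^{j,\nu}$. By (5.5),
$$|b_{n+1}(z)-\mathbf 1-\sigma_\nu(u(b_n(z)))e_j|\le2\eta_0/3 .$$
It follows that $b_{n+1}(z)\in K$ and
$$|b_{n+1}(z_{n+1}^-)-\mathbf 1|\le\eta_0,\qquad|b_{n+1}(z_{n+1}^+)-\mathbf 1-e_j|\le\eta_0 . \tag{5.10}$$
This implies (5.9) at stage $n+1$.

By (5.8), only the $k$th component of $a_n^z$ depends on $z$, and $\|a_n^z-a_n^{z'}\|_0\le|z-z'|$. Moreover, $[a_{n+1}^z]_1\le C+S[a_n^z]_1$. The transformations come from a finite list depending only on $N$. Hence
$$[a_n^z]_1\le C_0^n\quad\text{for some }C_0=C_0(N)\ge2 .$$

*Step 2: transfer to the game.* Let $n\ge1$, and write $a^\pm,b^\pm$ for the media and their effective values at $z_n^\pm$. By (5.10),
$$|q_i(\mathfrak p)(b^+-b^-)|\ge0.8\,q_*,\qquad|b^+-\mathbf 1|+|b^--\mathbf 1|\le2 .$$

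Consider smooth profiles $\phi$ that equal $\mathbf 1$ outside $D=D(\tau,\varrho)$. The number $\mu$ of Lemma 5.4 is the same for all of them. Put $\bar q(\phi)=\mathbb E\int_0^T1_Dq_i\,dt$. By that lemma, we can fix first $\varrho$ and then $\tau$ so small that
$$|\bar q(\phi)-\tau\mu\,q_i(\mathfrak p)|\le0.1\,\tau\mu q_*$$
for all these profiles. With $c=\tau\mu q_*/5$, any two of them satisfy
$$|\bar q(\phi^+)(b^+-\mathbf 1)-\bar q(\phi^-)(b^--\mathbf 1)|\ge3c . \tag{5.11}$$

Take $\vartheta,\omega\in C_c^\infty(D;[0,1])$ with $\omega=1$ on $\operatorname{supp}\vartheta$, and set
$$\phi^\pm=\mathbf 1+\omega\big((a^\pm)^{[S]}-\mathbf 1\big).$$
By (2.2),
$$V_i(\phi^\pm)-V_i(\mathbf 1)-\bar q(\phi^\pm)(b^\pm-\mathbf 1)=\mathbb E\int_0^T\!1_D(1-\vartheta^2)q_i(\phi^\pm-b^\pm)\,dt+\mathbb E\int_0^T\!\vartheta^2q_i\big((a^\pm)^{[S]}-b^\pm\big)\,dt .$$
By (5.1), the first term is at most $c/2$ in absolute value if $D\setminus\{\vartheta=1\}$ has small measure. By Itô's formula, the expected occupation measure of $(t,X_t)$ satisfies the hypothesis of Lemma 5.6. Hence the second term is at most $c/2$ in absolute value for large $S$. None of these choices depends on $n$.

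Together with (5.11), this gives $|V_i(\phi^+)-V_i(\phi^-)|\ge c$. The two profiles differ only in the $k$th component, and
$$\|\phi^+-\phi^-\|_0\le2^{-n},\qquad[\phi^\pm]_\gamma\le(2\|\phi^\pm\|_0)^{1-\gamma}[\phi^\pm]_1^\gamma\le C\,C_0^{\gamma n}.$$
For large $R$, take the largest $n$ with $C\,C_0^{\gamma n}\le R$. Item 1 follows with $\beta=\log2/\log C_0$. ∎

*Proof of Theorem 3.3, Item 2.* Let $v$ be the bounded classical solution of $\mathcal L^\phi v+f_i(\cdot,\phi)=0$ with $v(T,\cdot)=g_i$. The maximum principle gives $\|v\|_0\le C$.

Put $\lambda=R^{-1/\gamma}\le1$ and $\tilde v(t,x)=v(\lambda^2t,\lambda x)$. The coefficients and source of the equation for $\tilde v$ have Hölder norms bounded independently of $R$, and its terminal value is bounded in $C^3$. The local Schauder estimates, in the interior and up to the terminal time [10, Chapter IV], give $\|\partial_{xx}\tilde v\|_0\le C$. Thus $\|\partial_{xx}v\|_0\le CR^{2/\gamma}$.

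Applying Itô's formula to $v$ along the state controlled by $\psi$, we obtain
$$V_i(\psi)-V_i(\phi)=\mathbb E\int_0^T\sum_{j=1}^N\big(f_{ij}+\tfrac12\partial_{x_jx_j}v\big)(\psi_j-\phi_j)\,dt ,$$
which proves the bound. ∎

### 5.4 Proofs of Proposition 4.1 and Corollary 3.2

*Proof of Proposition 4.1.* Let $w(x)=(1+|x|^2)^{-1}$. On $(0,T)\times\mathbb R^n$, consider the Banach spaces
$$\mathbb X=\{v:wv\in W^{1,2}_{n+1},\ v(T,\cdot)=0\},\qquad\mathbb Y=\{v:wv\in L^{n+1}\}.$$
Bounded Borel functions belong to $\mathbb Y$. By Sobolev embedding, elements of $\mathbb X$ are continuous and satisfy $|v(t,x)|\le C(1+|x|^2)\|v\|_{\mathbb X}$.

For an admissible profile $\phi$, we claim that
$$\mathcal A^\phi=\partial_t+\tfrac12\operatorname{tr}\big(\Gamma(\cdot,\phi)\partial_{xx}\big)+B(\cdot,\phi)^\top\partial_x$$
is an isomorphism from $\mathbb X$ to $\mathbb Y$. Conjugation by $w$ only adds bounded lower-order terms, so it suffices to treat the unweighted problem with such terms.

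Krylov [8, Theorem 2.1 and Remark 2.9] proves unique solvability in $W^{1,2}_{n+1}$, with zero terminal value, for uniformly parabolic operators with bounded coefficients. His condition is that the leading coefficients have sufficiently small mean oscillation in $x$ on all sufficiently small cylinders. This covers (b) and (c).

In case (a) the exponent is $2$. Multiply the equation by $v_{xx}-v$ and use
$$\int_s^T\!\!\int v_t\,(v_{xx}-v)\,dx\,dt=\tfrac12\|v(s,\cdot)\|_{H^1}^2 .$$
Ellipticity, Young's inequality and Gronwall's lemma bound the $W^{1,2}_2$ norm of $v$ by the $L^2$ norm of the source. The method of continuity then proves the claim.

Define
$$v_i^\phi=g_i-(\mathcal A^\phi)^{-1}\big(f_i(\cdot,\phi)+\mathcal A^\phi g_i\big). \tag{5.12}$$
Weak solutions of the state equation exist, and Itô's formula holds along them for functions locally in $W^{1,2}_{n+1}$ [7, Chapter 2]. By localization and the quadratic growth bound, every weak solution started at $(t,x)$ has expected cost $v_i^\phi(t,x)$. The same argument applies to any bounded source, which gives uniqueness in law; see [8, Remark 2.2] and [18, Chapter 6].

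By (H.2), the maps $\phi\mapsto\mathcal A^\phi\in L(\mathbb X,\mathbb Y)$ and $\phi\mapsto f_i(\cdot,\phi)+\mathcal A^\phi g_i\in\mathbb Y$ are twice continuously Fréchet differentiable in the supremum norm. Inversion is analytic on the open set of isomorphisms. Hence $\phi\mapsto v_i^\phi(t,x)$ is $C^2$ near each admissible profile.

Its Fréchet derivatives are linear derivatives. They are continuous, and hence bounded, on each compact finite-dimensional family of admissible profiles, as required in [4, Theorem 4.3]. If the coefficients are affine in the actions, the operator and the source in (5.12) are affine along such a family. This gives analyticity. ∎

*Proof of Corollary 3.2.* For Item 1, apply Theorem 3.1 with $J=\{i\}$, $Z_k=[0,1]$, and all other $Z_j$ singletons. Let $h_i$ be a small continuous nowhere differentiable function.

For Item 2, apply Theorem 3.1 to the costs $f_i-f_k$ and $g_i-g_k$, whose associated row is $q_i-q_k\not\equiv0$. Let $Z_i=Z_k=[0,1]$, let the other factors be singletons, and take
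$$h(z)=c\min(mz_i,1)\min(mz_k,1),\qquad m\in\mathbb N .$$
We obtain an affine family in $\pi^\infty$ for which $H(z)=(V_i-V_k)(\phi^z)-(V_i-V_k)(\mathbf 1)$ is within $c/8$ of $h$. The mixed difference of $H$ over $[0,1/m]^2$ is therefore at least $c/2$.

By Proposition 4.1, both value functions are $C^2$ in $z$. Hence $\partial_{z_i}\partial_{z_k}H\ge cm^2/2$ at some point. This derivative is the asymmetry in Item 2, evaluated in the directions $\phi_i^1-\phi_i^0$ and $\phi_k^1-\phi_k^0$. By bilinearity, the supremum in Item 2 is at least $cm^2/8$. Let $m\to\infty$. ∎

## A Proofs of Technical Lemmas

*Proof of Lemma 5.4.* The function $\zeta_\varrho$ is $C^2$. Write $s=(1-|x-x_*|^2/\varrho^2)_+$. For $a\in A^N$,
$$\mathcal L^a\zeta_\varrho\ge\frac{3s}{\varrho^2}\Big(\frac{4(1-s)}\Lambda-N\Lambda s\Big)\ge-\frac C{\varrho^2}\zeta_\varrho .$$
The last inequality holds because the bracket is nonnegative when $s$ is below a positive constant depending only on $N$ and $\Lambda$. By Itô's formula, $e^{Ct/\varrho^2}\,\mathbb E\,\zeta_\varrho(X_t)$ is nondecreasing in $t$. Since $X_{t_*/2}=x_0+W_{t_*/2}$, we have $\mathbb E\,\zeta_\varrho(X_{t_*/2})\ge\varrho^N/C$. This proves the lower bound on $\mu$.

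Next put $t'=t_*-2\tau$ and $Y=\sup_{t'\le t\le t'+\tau}|X_t-X_{t'}|$. The function $\zeta_\varrho$ is $6/\varrho$-Lipschitz with values in $[0,1]$. Hence, pathwise,
$$\left|\int_0^T1_{D(\tau,\varrho)}(t,X_t)\,dt-\tau\zeta_\varrho(X_{t'})\right|\le\frac{6\tau Y}\varrho .$$
Doob's inequality gives $\mathbb EY\le C\sqrt\tau$. Since $|q-q(\mathfrak p)|\le C\varrho$ on $D(\tau,\varrho)$, the second estimate follows. ∎

*Proof of Lemma 5.5.* Let $X^{t,x}$ be the diffusion with coefficient $a$ started at $(t,x)$. For a continuous periodic function $v$ on $\mathbb R^N$, put $Pv(x)=\mathbb E\,v(X_1^{0,x})$.

By the Krylov–Safonov Harnack inequality [9], every nonnegative solution of $\mathcal L^aw=0$ on $[0,1)\times\mathbb R^N$ satisfies $w(1/2,0)\le C_Hw(0,x)$ for $x\in[0,1]^N$, where $C_H=C_H(N,\Lambda)$. Apply this to the solutions with terminal values $v-\min v$ and $\max v-v$. Take the infimum over $x$ in each inequality and add them. This gives
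$$\operatorname{osc}Pv\le(1-1/C_H)\operatorname{osc}v .$$
Thus $P$ is a contraction on continuous periodic functions modulo constants.

Let $G(x)=\mathbb E\int_0^1a(t,X_t^{0,x})\,dt$. Working componentwise, we obtain a continuous periodic $v$ and a vector $b$ with
$$v=Pv+G-b,\qquad v(0)=0,\qquad\|v\|_0\le C .$$
Evaluating each component at its maximum and minimum shows that $b\in A^N$. Define
$$\chi(t,x)=\mathbb E\Big[\int_t^1\big(a(s,X_s^{t,x})-b\big)\,ds+v(X_1^{t,x})\Big],\qquad t\le1 .$$
This function is smooth for $t<1$ and solves $\mathcal L^a\chi=b-a$. Since $\chi(0,\cdot)=\chi(1,\cdot)$, the Markov property shows that it is periodic in time. Its periodic extension has the required properties.

Let $\mathfrak m$ be a weak limit point of the measures $n^{-1}\mathbb E\int_0^n\delta_{(t,X_t^{0,0})}\,dt$, projected onto the torus. Itô's formula gives $\int\mathcal L^aw\,d\mathfrak m=0$ for smooth periodic $w$. For a continuous function $v$ that is periodic in $(t,x)$, the Cauchy–Schwarz inequality and (5.1) give
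$$\Big(\mathbb E\int_0^1|v(t,X_t^{0,x})|\,dt\Big)^2\le(1+N\Lambda)\,\mathbb E\int_0^1\frac{v(t,X_t^{0,x})^2}{1+|X_t^{0,x}-x|^2}\,dt\le C\|v\|^2_{L^{2N+2}((0,1)^{1+N})},$$
uniformly in $x$. By the Markov property, $\int|v|\,d\mathfrak m\le C\|v\|_{L^p}$. Hence $\mathfrak m$ has a density in the dual space of $L^p$, and the bound extends to Borel functions. ∎

*Proof of Lemma 5.6.* Take $\chi$ from Lemma 5.5, and write $v(t,x)=S^{-2}\chi(S^2t,Sx)$ and $\mathcal L=\mathcal L^{a^{[S]}}$. Then $|v|\le CS^{-2}$ and $\mathcal Lv=b-a^{[S]}$. By the product rule and Young's inequality,
$$\begin{aligned}\mathcal L(\vartheta^2|v|^2)&=\vartheta^2\sum_ja_j^{[S]}|\partial_{x_j}v|^2+2\vartheta^2v\cdot\mathcal Lv+|v|^2\mathcal L(\vartheta^2)+4\sum_ja_j^{[S]}\vartheta\,\partial_{x_j}\vartheta\;v\cdot\partial_{x_j}v\\&\ge\frac1{2\Lambda}\vartheta^2|\partial_xv|^2-CS^{-2}.\end{aligned}$$
Integrating against $\mathfrak m$ gives
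$$\int\vartheta^2|\partial_xv|^2\,d\mathfrak m\le CS^{-2}\,\mathfrak m(\mathbb R^{1+N}).$$
Since $|\partial_x(\vartheta^2Q)|\le C\vartheta$, the product rule also gives
$$\big|\mathcal L(\vartheta^2Qv)+\vartheta^2Q(a^{[S]}-b)\big|\le C\big(S^{-2}+\vartheta|\partial_xv|\big).$$
The term $\mathcal L(\vartheta^2Qv)$ integrates to zero against $\mathfrak m$, and the Cauchy–Schwarz inequality completes the proof. ∎
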